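# COMPUTATION IN COMPONENTS OF VARIANCE MODELS WITH LOW REPLICATION

Claude

*Autonomous unpublished manuscript*

When each observation is a group effect plus an independent error, two replicates per group identify both distributions under mild conditions. Hall and Yao (2003) estimated them by explicit Fourier inversion and by a search over pairs of histograms. The search was more accurate and far slower. Can its cost be avoided, and does the answer depend on the number $r$ of replicates? We take $r\ge2$ to be fixed and both distributions to be histograms on $2m+1$ given bins. We show that, from polynomially many groups, the model can be fitted to any inverse-polynomial accuracy in time $\exp\{O(m^{1/\lfloor r/2\rfloor}\log m)\}$. Under the randomized exponential time hypothesis, the exponent $1/\lfloor r/2\rfloor$ cannot be reduced in the worst case. The lower bound holds for symmetric distributions at which two replicates determine the error law stably. In particular, there are classes, depending on the number $n$ of groups, on which the histogram method estimates the error law at a polynomial rate, while under the same hypothesis no polynomial-time estimator improves uniformly on a fixed power of $1/\log n$.

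*AMS subject classifications.* Primary 62J10; secondary 62G05, 68Q17.

*Key words and phrases.* Characteristic function, computational complexity, deconvolution, random effects, repeated measurements, Sidon set.

## 1. Introduction

Replication makes it possible to separate variation between groups from variation within them. That two replicates can determine the whole distributions, $F$ of the group effect and $G$ of the error, goes back to Kotlarski (1967). Estimators were proposed by Li and Vuong (1998), Hall and Yao (2003) and Neumann (2007). Convergence rates have since been improved by Delaigle, Hall and Meister (2008), Comte and Kappus (2015), Kurisu and Otsu (2022) and Chen and Zhang (2025), under lower bounds on characteristic functions. Capitao-Miniconi, Gassiat and Lehéricy (2024) allow the characteristic functions to vanish, and obtain logarithmic rates. In this literature two replicates suffice, and the issue is accuracy.

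Hall and Yao's paper suggests a different issue. One of their estimators is given by a formula. The other searches over pairs of histograms for the best fit to the data. It was the better of the two in simulations, but simulated annealing took nearly five hours per sample with ten bins. This might reflect only the choice of algorithm. Alternatively, the search might be extracting information that no fast method can reach.

We shall show that in the worst case the second explanation is correct, and that the cost is governed by the group size. Let $F$ and $G$ be histograms on $2m+1$ given bins, fix the number $r\ge2$ of replicates, and put
$$h=\lfloor r/2\rfloor .$$
There are three conclusions, of which the last two assume the randomized exponential time hypothesis.

1. A pair of histograms that fits to any prescribed inverse-polynomial accuracy can be computed, from polynomially many groups, in time $\exp\{O(m^{1/h}\log m)\}$.
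2. The exponent $1/h$ is best possible. It is therefore $1$ for two or three replicates, as for exhaustive search, $1/2$ for four or five, and so on.
3. The obstruction is not statistical. On the hard distributions, Hall and Yao's search recovers $G$, and a specified Fourier coefficient of $F$, from polynomially many pairs. No polynomial-time method recovers either to a certain inverse-polynomial accuracy, even if it need not return histograms.

The exponent has a simple source. The characteristic function of the error may be concentrated on small, separated intervals of frequencies. A group of size $r$ links the phases on these intervals when at most $r$ of the frequencies have a vanishing signed sum. Among $m$ frequencies one can find about $m^{1/h}$, and no more, with no nontrivial sum of this kind. Their phases may then be determined only by the requirement that a density be nonnegative, and that requirement can express an arbitrary satisfiability problem.

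The closest hardness result known to us is that of Bausch and Cubitt (2016), who showed that it is NP-hard to decide whether a given finite distribution is a nontrivial convolution. Their treatment of stochastic matrix roots also encodes truth values as spectral signs constrained by nonnegativity. Those problems involve neither sampling nor replication. Beinert (2017) studied when nonnegativity removes the ambiguities of one-dimensional phase retrieval. The failure of higher-order correlations to determine a function with spectral gaps is discussed by Jaming and Kolountzakis (2003) and Agulnick and Busick-Warner (2026). Gaps between statistical and computational performance are familiar in high-dimensional problems [Berthet and Rigollet (2013); Zhang, Wainwright and Jordan (2014)]. We know of no earlier computational lower bound for the present model.

## 2. Methodology

### 2.1. Histogram models

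We observe
$$X_{js}=\mu+\xi_j+\varepsilon_{js},\qquad 1\le j\le n,\quad 1\le s\le r,\tag{2.1}$$
where $\mu$ is unknown and the variables $\xi_j\sim F$ and $\varepsilon_{js}\sim G$ are independent. Put $Y_{js}=X_{js}-\bar X$, where $\bar X$ is the grand mean.

For $m\ge2$, let $\mathcal H_m$ be the set of probability vectors on $\{-m,\dots,m\}$ with mean zero. We identify $f\in\mathcal H_m$ with the histogram of height $f(x)$ on $(x-\frac12,x+\frac12)$. Suppose that $F$ and $G$ have densities $f,g\in\mathcal H_m$, and define
$$P^k_{f,g}(x_1,\dots,x_k)=\sum_y f(y)\prod_{s=1}^k g(x_s-y).$$
A group is obtained by drawing from $P^r_{f,g}$ and adding $\mu+U_0+U_s$ to the $s$th coordinate, where $U_0,\dots,U_r$ are independent and uniform on $(-\frac12,\frac12)$. The Fourier transform of $P^r_{f,g}$ is
$$\chi(t_1,\dots,t_r)=\phi(t_1+\dots+t_r)\prod_{s=1}^r\psi(t_s),$$
where $\phi(t)=\sum_x f(x)e^{itx}$ and $\psi(t)=\sum_x g(x)e^{itx}$.

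We measure the fit of another pair $(f_1,g_1)$ by
$$\Delta_k(f_1,g_1)=\|P^k_{f_1,g_1}-P^k_{f,g}\|_1 .$$
Then $\Delta_2\le\Delta_r$, and $\Delta_r$ bounds the $L_1$ distance between the two densities of a centered group.

Algorithms may be randomized, and time means the number of bit operations. An algorithm is told $m$, and receives the data rounded to as many binary places as it requests and reads. Constants $C$ may change from line to line, but do not depend on $m$, $n$, $\mu$, $f$ or $g$.

### 2.2. The histogram-based estimator

Let $\chi_n(t\mid u)$ be the empirical characteristic function of the values $uY_{js}+(1-u)Y_{js'}$ with $s\ne s'$. Let $\chi_{f_1,g_1}(t\mid u)$ be the characteristic function of $\xi_1+u\varepsilon_{11}+(1-u)\varepsilon_{12}$ under $(f_1,g_1)$. Hall and Yao's criterion is
$$J(f_1,g_1)=\int_{-\infty}^{\infty} w(t)\,dt\int_0^1|\chi_n(t\mid u)-\chi_{f_1,g_1}(t\mid u)|^2\,du .$$
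It is minimized over those pairs in $\mathcal H_m^2$ whose histograms have variances summing to at most $C_0(nr)^{-1}\sum_{j,s}Y_{js}^2$, where $C_0>1$ is fixed. Let $(\tilde f,\tilde g)$ be a minimizer to within $1/n$, or any pair if none is feasible.

**Proposition 2.1.** *Suppose $r\ge2$, and $w$ is a fixed positive continuous function with $\int(1+t^2)w(t)\,dt<\infty$. For all $f,g\in\mathcal H_m$, with probability at least $0.9$,*
$$\Delta_2(\tilde f,\tilde g)\le Cm^5n^{-1/2}.$$

### 2.3. Searching over a few frequencies

Our estimator guesses $\psi$ on a small set of frequencies and deduces its other values from the data. Guessing a starting set of phases is an old device in crystallography [Germain and Woolfson (1968)], and propagating phases is standard in bispectrum inversion [Bendory et al. (2018)]. What matters here is the size of the starting set.

Put $L=4m+1$, and let $\Gamma$ be the group of multiples of $2\pi/L$ modulo $2\pi$. Every element of $\Gamma^r$ has real representatives $t_1,\dots,t_r$ such that, with $t_0=-(t_1+\dots+t_r)$,
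$$|t_s|\le 2\pi r/(r+1),\qquad 0\le s\le r.$$
Indeed, representatives minimizing $\sum_{s=0}^rt_s^2$ satisfy $\max t_s-\min t_s\le2\pi$ and sum to zero. Using them, and writing $\eta(t)=\sin(t/2)/(t/2)$, define
$$\chi_n(t_1,\dots,t_r)=\Big\{n\prod_{s=0}^r\eta(t_s)\Big\}^{-1}\sum_{j=1}^n\exp\Big(i\sum_{s=1}^rt_sY_{js}\Big).$$
The factors $\eta(t_s)$ are bounded away from zero, and $\operatorname{var}\bar X=O(m^2/n)$. Hence $E|\chi_n-\chi|^2=O(m^2/n)$ uniformly on $\Gamma^r$. By Markov's inequality there is a constant $C_1$ such that, with probability at least $0.9$,
$$\max_{\Gamma^r}|\chi_n-\chi|\le\delta\equiv C_1m^{1+r/2}n^{-1/2}.\tag{2.2}$$
If $\delta>1$, return any pair. Otherwise put $\tau=\delta^{1/(2h)}$ and proceed as follows.

*Step 1.* Let $T=\{t\in\Gamma:|\chi_n(t,-t,0,\dots,0)|\ge5\tau^2\}$. Choose greedily a maximal set $\Lambda\subseteq T$ such that, for each $j\le h$, distinct $j$-element subsets of $\Lambda$ have distinct sums. By maximality, each $t\in T\setminus\Lambda$ satisfies a relation
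$$t+\lambda_1+\dots+\lambda_{j-1}-\lambda_j-\dots-\lambda_{2j-1}=0\tag{2.3}$$
in $\Gamma$, with $j\le h$ and all $\lambda_k\in\Lambda$. Fix one such relation for each $t$.

*Step 2.* Take a $\delta$-net of the annulus $\{\tau\le|z|\le1\}$ having $O(\delta^{-2})$ points. A *guess* assigns a point $\psi^*(\lambda)$ of the net to each $\lambda\in\Lambda$. Extend each guess by putting $\psi^*=0$ off $T$ and, for $t$ as in (2.3),
$$\psi^*(t)=\frac{\chi_n(t,\lambda_1,\dots,\lambda_{j-1},-\lambda_j,\dots,-\lambda_{2j-1},0,\dots,0)}{\prod_{k<j}\psi^*(\lambda_k)\prod_{k\ge j}\overline{\psi^*(\lambda_k)}} .\tag{2.4}$$

*Step 3.* Measure a complex array by the largest absolute value of its real and imaginary parts. For each guess, find $g^*\in\mathcal H_m$ whose transform is closest to $\psi^*$ on $\Gamma$. Then find $f^*\in\mathcal H_m$ for which the transform of $P^r_{f^*,g^*}$ is closest to $\chi_n$ on $\Gamma^r$. Both are linear programs. Return the pair $(\check f,\check g)$ for which the second distance is smallest.

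## 3. Theoretical properties

### 3.1. An upper bound

Our first theorem needs no condition on the characteristic functions.

**Theorem 3.1.** *Fix $r\ge2$. The estimator of Section 2.3 can be computed in time $\exp\{Cm^{1/h}\log(mn)\}$. For all $f,g\in\mathcal H_m$, with probability at least $0.9$,*
$$\Delta_r(\check f,\check g)\le m^Cn^{-1/(4h)} .$$

### 3.2. A lower bound

A *formula* will mean a conjunction of clauses, each a disjunction of three Boolean variables or their negations, with repetitions allowed. We use the randomized form of the exponential time hypothesis [see Impagliazzo, Paturi and Zane (2001)]:

**(ETH)** For some $\epsilon>0$, no randomized algorithm with error probability at most $1/3$ decides the satisfiability of formulas on $N$ variables in time $O(2^{\epsilon N})$.

**Theorem 3.2.** *Fix $r\ge2$ and $0<\kappa<1/h$. There are constants $a>0$ and $0<c<1/h-\kappa$, and for all large $m$ a nonempty class $\mathcal C_m$ of triples $(f,g,\theta)$, with the properties below. In each triple, $f,g\in\mathcal H_m$ are symmetric and $\theta\in(0,\pi)$ is a rational multiple of $\pi$.*

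(a) *For each triple in $\mathcal C_m$ and all $f_1,g_1\in\mathcal H_m$, with $\phi_1$ denoting the transform of $f_1$,*
$$\|g_1-g\|_1+|\phi_1(\theta)-\phi(\theta)|\le m^a\{\Delta_2(f_1,g_1)+\exp(-m^c)\}^{1/7}.$$

(b) *Assume* (ETH). *Consider an algorithm that is told $\theta$ and $\mu=0$, requests at most $\exp(m^c)$ groups of size $r$, and runs in time at most $\exp(m^{1/h-\kappa})$. It cannot perform any one of the following tasks with probability at least $2/3$ for every triple in $\mathcal C_m$ and all large $m$:*

1. *estimate every $g(x)$ to within $m^{-a}$;*
2. *estimate $\phi(\theta)$ to within $m^{-a}$;*
3. *return $f_1,g_1\in\mathcal H_m$ with $\Delta_2(f_1,g_1)\le m^{-15a}$.*

Part (a) is unconditional, and the competing pair in it is arbitrary. Thus any method that fits the data well recovers $g$ and $\phi(\theta)$, without knowing anything about $\mathcal C_m$.

### 3.3. Consequences

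Call $\beta>0$ *attainable* if, for every $k$, some algorithm uses polynomially many groups and time $\exp\{O(m^\beta)\}$ to return a pair in $\mathcal H_m^2$ with $\Delta_r\le m^{-k}$. The algorithm must succeed with probability at least $2/3$ for all $f,g\in\mathcal H_m$.

**Corollary 3.3.** *Under* (ETH), *for each fixed $r\ge2$, the infimum of the attainable exponents is $1/\lfloor r/2\rfloor$.*

The next result expresses the gap in terms of convergence rates. An estimator of $G$ is required here to report its values at the bin boundaries.

**Corollary 3.4.** *Let $r$ and $w$ be as in Proposition 2.1 and $\mathcal C_m$ as in Theorem 3.2. There are $C>0$ and $m=m(n)\le(\log n)^C$ such that, for all large $n$ and throughout $\mathcal C_m$,*
$$\|\tilde g-g\|_1\le(\log n)^Cn^{-1/14}$$
*with probability at least $0.9$. Under* (ETH), *no estimator $G_n$ computable in time polynomial in $n$ satisfies*
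$$\sup_x|G_n(x)-G(x)|\le(\log n)^{-C}$$
*with probability at least $2/3$ throughout $\mathcal C_m$ for all large $n$.*

Additional groups and additional replicates therefore have quite different effects. Take $r=2h+1$ and $\kappa<1/h-1/(h+1)$. Under (ETH), even $\exp(m^c)$ groups of size $r$ do not permit the tasks in Theorem 3.2(b) within the stated time. By Theorems 3.1 and 3.2(a), polynomially many groups of size $r+1$ do.

These are worst-case results, and the accuracy exponent $a$ depends on $r$ and $\kappa$. The hard characteristic functions are extremely small on some intervals, so there is no conflict with the rates of explicit estimators under uniform lower bounds on $|\phi|$ and $|\psi|$. We claim stable recovery of all of $G$, but of only one Fourier coefficient of $F$.

## 4. Technical details

### 4.1. Proof of Proposition 2.1

The variance of $X_{js}$ is at least $1/6$, and the sample variance estimates it with mean squared error $O(m^4/n)$. So the true pair is feasible with probability at least $0.95$ when $n\ge Cm^4$. For smaller $n$ the assertion is trivial, since $\Delta_2\le2$.

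Also $E|\chi_n(t\mid u)-\chi_{f,g}(t\mid u)|^2\le C(1+m^2t^2)/n$, so $J(f,g)\le Cm^2/n$ with probability at least $0.95$. When both events occur,
$$\int w(t)\,dt\int_0^1|\chi_{\tilde f,\tilde g}(t\mid u)-\chi_{f,g}(t\mid u)|^2\,du\le Cm^2/n .\tag{4.1}$$

Put $q=P^2_{\tilde f,\tilde g}-P^2_{f,g}$ and $(s_1,s_2)=(tu,t(1-u))$. The difference in (4.1) is the transform of $q$ multiplied by $\eta(s_1)\eta(s_2)\eta(s_1+s_2)$. Restrict the integral to $(s_1,s_2)\in[0,2\pi]^2$, where the transformed weight $w(t)/t$ is bounded below. On $[0,4\pi]$ we have $|\eta(s)|\ge|e^{is}-1|/(4\pi)$.

By Parseval's identity, differencing $q$ in the directions $(1,0)$, $(0,1)$ and $(1,1)$ therefore gives an array with $\ell_2$ norm $O(mn^{-1/2})$. The supports have diameter $O(m)$, so each differencing is undone by partial summation at the cost of a factor $O(m)$ in this norm. Thus $\|q\|_1\le Cm\|q\|_2\le Cm^5n^{-1/2}$. $\square$

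### 4.2. Proof of Theorem 3.1

We may assume $\delta\le1$. If $|\Lambda|\ge h$, then
$$(|\Lambda|/h)^h\le\binom{|\Lambda|}{h}\le L.$$
So $|\Lambda|\le hL^{1/h}$ in all cases. There are at most $(Cn)^{|\Lambda|}$ guesses, and each is processed in polynomial time. Working to $O(\log mn)$ binary places changes only the constants below. This gives the running time.

Suppose (2.2) holds. Since $\chi(t,-t,0,\dots,0)=|\psi(t)|^2$ and $\delta\le\tau^2$, we have $|\psi|\ge2\tau$ on $T$ and $|\psi|\le3\tau$ off $T$. Some guess therefore satisfies $|\psi^*-\psi|\le\delta$ on $\Lambda$.

For that guess, let $\Pi$ be the denominator in (2.4). The arguments of the numerator sum to zero, so $\phi$ contributes the factor $1$ to the corresponding value of $\chi$. The numerator is thus within $2h\delta$ of $\psi(t)\Pi$. Since $|\Pi|\ge\tau^{2h-1}$, we obtain $|\psi^*(t)-\psi(t)|\le2h\tau$.

Hence $\psi^*=\psi+O(\tau)$ on $\Gamma$. Since $g$ is feasible in the first linear program, the transform of $g^*$ is also $\psi+O(\tau)$. Since $f$ is feasible in the second, that program has value $O(\tau)$. The returned pair does at least as well, so the transform of $P^r_{\check f,\check g}$ is within $O(\tau)$ of $\chi$ on $\Gamma^r$. Both laws are supported on $\{-2m,\dots,2m\}^r$, and Parseval's identity gives $\Delta_r\le CL^{r/2}\tau$. $\square$

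### 4.3. Encoding a formula

For the proof of Theorem 3.2, fix an integer $d\ge8/\kappa$ so large that $c=1/(dh+8)$ is less than $1/h-\kappa$. Let $b$ be the largest multiple of $3$ with $b^{dh+6}\le m$. We take $m$ large throughout, so that
$$m\le b^{dh+7},\qquad \exp(m^c)\le2^b,\qquad m^{1/h-\kappa}\le b^{d-1}.\tag{4.2}$$
Constants may now depend on $r$ and $d$. We write $O^*(x)$ for a quantity bounded in modulus by $m^Cx$.

The following lemma uses the routing method of Beneš (1965) and the classical power-sum construction of sets with distinct sums [cf. Bose and Chowla (1962)].

**Lemma 4.1.** *Let a formula have at most $b^d$ clauses and exactly one satisfying assignment. From the formula alone one can construct, in time polynomial in $b$:*

- *index sets $V_0\subset V$ of size $O(b^d)$;*
- *an integer $M_0=O(b^{dh})$, with $M_0\ge|V|\ge b$, and integers $t_v\in[1,M_0]$ for $v\in V$;*
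- *divisors $K_1,\dots,K_S$ of $M_0$, where $S=O(b)$, taking at most $d+1$ distinct values;*
- *integers $\alpha_{lv}\in[-2,2]$, with $\sum_l\alpha_{lv}\ge1$ for $v\in V_0$.*

*They have the following properties.*

(i) *If a signed sum of at most $r$ of the $t_v$, with repetitions allowed, vanishes modulo $M_0$, then each $v$ occurs in it equally often with each sign.*

(ii) *For integers $x$ and complex vectors $\omega$ with all $|\omega_v|=1$, put*
$$H_l(x;\omega)=\Re\sum_v\alpha_{lv}\,\omega_v\exp(2\pi it_vx/K_l).$$
*There is $z\in\{\pm1\}^V$, whose entries at known positions in $V_0$ give the satisfying assignment, such that $H_l(x;z)\ge0$ for all $l$ and $x$. If $\epsilon\ge0$ and $H_l(x;\omega)\ge-\epsilon$ for all $l$ and $x$, then $\max_v|\omega_v-z_v|\le Cb^d\epsilon$.*

*Proof. Linear equations.* Represent true by $1$ and false by $-1$. Introduce a common sign $\zeta_0$. For each clause, with literals $\ell_1,\ell_2,\ell_3$, introduce two new signs $\zeta_1,\zeta_2$ and the equation
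$$\ell_1+\ell_2+\ell_3-\zeta_1-2\zeta_2-2\zeta_0=0.\tag{4.3}$$
When $\zeta_0=1$, this has one solution $(\zeta_1,\zeta_2)$ if the clause is satisfied, and none otherwise. The system therefore has exactly one solution in signs with $\zeta_0=1$.

*Routing.* Call the elements of $Q=\{\pm1,\dots,\pm b\}^d$ cells. A line in direction $j$ consists of $2b$ cells that agree except in coordinate $j$. Its opposite is its image under $x\mapsto-x$, and is a different line.

Place the six terms of each equation (4.3) in six cells of one line in direction $1$. Use only cells with $x_d>0$, and use each at most once. There is room for $(2b)^d/12\ge b^d$ equations. Label each used cell by its unknown, and the other cells with $x_d>0$ by $\zeta_0$. Give $-x$ the label of $x$. Let $\sigma$ be a permutation of $Q$ whose cycles are the label classes.

We can write $\sigma=\sigma_{2d-1}\circ\dots\circ\sigma_1$, where the permutations $\sigma_k$ change only coordinates $d,d-1,\dots,1,\dots,d$, respectively. To see this, form a bipartite multigraph on two copies of the lines in direction $d$, joining the line of $x$ to the line of $\sigma(x)$ for each $x$. It is $2b$-regular, so it splits in polynomial time into $2b$ perfect matchings. Index these by the possible coordinate values. First replace $x_d$ by the index of the matching containing the edge of $x$. Next permute the first $d-1$ coordinates according to that matching, in $2d-3$ steps by induction. Finally correct the last coordinate.

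Put $V=\{0,\dots,2d-1\}\times Q$ and $V_0=\{(0,x):x_d>0\}$. Impose (4.3), with each occurrence of an unknown replaced by $\omega_{0,x}$ for its cell $x$. Impose also
$$\omega_{k-1,x}-\omega_{k,\sigma_k(x)}=0,\qquad \omega_{0,x}-\omega_{2d-1,x}=0,\qquad \omega_{0,x}-\overline{\omega_{0,-x}}=0,\tag{4.4}$$
the last only for $x_d>0$.

Each equation can be assigned to a line containing the cells of its unconjugated unknowns, with any conjugated unknown on the opposite line. Each line receives $O(b)$ equations. We can therefore divide the equations into $S-1=O(b)$ batches, each using a single direction and at most one equation from each pair of opposite lines.

Let $\alpha_{lv}$ be the coefficient of $\omega_v$ or $\bar\omega_v$ in batch $l$, and zero if neither occurs. Let $\alpha_{Sv}$ equal $1$ at one $v_0\in V_0$ labeled $\zeta_0$, and zero elsewhere. For $v\in V_0$, (4.4) contributes $3$ to $\sum_l\alpha_{lv}$ and (4.3) contributes at least $-2$. So the sum is at least $1$.

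*Frequencies.* For $v=(k,x)$ put
$$\nu=\nu(v)=k(2b+1)^d+\sum_{j=1}^d(x_j+b)(2b+1)^{j-1}.$$
Choose a prime $q_0=O(b^d)$ exceeding these distinct nonnegative integers, and define
$$y(v)=(x_1,\dots,x_d,\ k,\ 1,\ \nu^2\bmod q_0,\dots,\nu^h\bmod q_0),$$
omitting the powers if $h=1$. For each coordinate $j$, choose a prime $q_j$ exceeding $r\max_v|y_j(v)|$ by at most a constant factor, with $q_1,q_2,\dots$ distinct. Bertrand's postulate permits this. Put $M_0=\prod_{j\ge1}q_j=O(b^{dh})$, and choose $t_v\in[1,M_0]$ congruent to $y_j(v)$ modulo $q_j$ for every $j\ge1$.

A relation as in (i) implies the same relation among the integer vectors $y(v)$. The constant coordinate shows that there are equally many positive and negative terms, hence at most $h$ of each. Since $\nu$ is linear in $y$, the two multisets of values of $\nu$ have the same first $h$ power sums modulo $q_0$. As $q_0>h$, Newton's identities show that the multisets coincide. This proves (i). In particular, the $t_v$ are distinct.

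*Positivity.* If batch $l$ has direction $j$, put $K_l=q_1\cdots q_d/q_j$. Put $K_S=1$, so that $H_S=\Re\,\omega_{v_0}$.

For $l<S$, the residue of $t_v$ modulo $K_l$ determines, and is determined by, the line in direction $j$ through the cell of $v$. Opposite lines have opposite, distinct residues. Consequently $H_l(\cdot\,;\omega)$ has mean zero over a period. Its only possibly nonzero Fourier coefficients are one half of the left-hand sides of the equations in batch $l$, and their conjugates.

The unique solution of (4.3) with $\zeta_0=1$ extends through (4.4) to a sign vector $z$. It gives $H_l=0$ for $l<S$, and $H_S=1$.

Conversely, suppose all $H_l(\cdot\,;\omega)\ge-\epsilon$. For $l<S$ the function $H_l+\epsilon$ is nonnegative with mean $\epsilon$, so its Fourier coefficients have modulus at most $\epsilon$. Every equation therefore holds to within $2\epsilon$. Following the cycles of $\sigma$ in (4.4), the values $\omega_{0,x}$ with a common label, their conjugates and their copies in the other layers all agree to within $O(b^d\epsilon)$. They are thus within $O(b^d\epsilon)$ of a common sign.

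If $b^d\epsilon$ is below a small constant, these signs satisfy the integer equations (4.3) exactly, and $H_S\ge-\epsilon$ forces $\zeta_0=1$. The signs then equal $z$. Otherwise the bound in (ii) is trivial. $\square$

### 4.4. Construction of the classes $\mathcal C_m$

There is one triple for each formula as in Lemma 4.1 and each $v_*\in V_0$. Replace $t_{v_*}$ by $t_*=t_{v_*}+rM_0$. This preserves (i) and (ii). Moreover,
$$\text{the conclusion of (i) holds for a signed sum of $r+1$ terms that equals $0$ and involves $t_*$.}\tag{4.5}$$
Indeed, $t_*>rM_0$ must have net coefficient zero, and (i) applies to the remaining terms.

*Two kinds of frequency.* Put
$$W=\{0\}\cup\{\pm2^{-j}K_l:\ 1\le l\le S,\ 0\le j\le\lceil\log_2(2M_0)\rceil\},$$
so that $|W|=O(\log b)$. Let $\mathcal E$ be the set of nonzero integers within $(r+1)b$ of a sum of $r+1$ elements of $W$. It has $O\{b(\log b)^{r+1}\}$ elements, each with $O(\log b)$ prime factors. By Chebyshev's bound for the number of primes, there is a prime $A\le b^2$ dividing neither $M_0$ nor any element of $\mathcal E$. Take the least one.

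Necessarily $A>(r+1)b$. The points $\pm At_v$ are more than $3b$ from each other and from $W$. We call the intervals $\pm I_v$, where $I_v=[At_v-\frac12,At_v+\frac12]$, *islands*.

Put $M=bAM_0$, and from now on write
$$e(u)=\exp(2\pi iu/M),\qquad \hat f(u)=\sum_xf(x)e(ux).$$
Transforms have period $M$. All points of $W$ and all points $\pm At_v$ have modulus at most $(r+1)M/b$.

*Envelopes.* Consider the sum of $b$ independent variables, each the difference of two independent uniform variables on $\{1,\dots,R\}$. Its transform is
$$\left\{\frac{\sin(\pi Ru/M)}{R\sin(\pi u/M)}\right\}^{2b}.$$
This is even and nonnegative, decreases on $[0,M/R]$, and is at most $4^{-b}$ on $[M/R,M/2]$. Let $\gamma_0$ and $\gamma$ be the laws of this sum for $R=M/b$ and $R=2M$, respectively. Thus $\hat\gamma_0\le4^{-b}$ at distance at least $b$ from $M\mathbb Z$, and $\hat\gamma\le4^{-b}$ at distance at least $\frac12$. The variance of $\gamma_0$ is at most $M^2/(6b)$, so $\hat\gamma_0\ge\frac12$ on $[-1,1]$.

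For $1\le l\le S$ put
$$\gamma_l(x)=\tfrac12\{\gamma(x-4lbM)+\gamma(x+4lbM)\}.$$
The supports of $\gamma_0,\dots,\gamma_S$ are disjoint. They lie within $O(SbM)=O(b^{dh+5})$ of the origin, and hence in $[-m,m]$. The laws $\gamma,\gamma_1,\dots,\gamma_S$ are uniform modulo $M$, and $|\hat\gamma_l|\le\hat\gamma$ for $l\ge1$.

*Densities.* Define
$$f_0(x)=Z^{-1}\gamma_0(x)\Big\{1+|W|^{-1}\sum_{k\in W}e(kx)\Big\},$$
where $Z\in[1,2]$ makes the total mass $1$. This is a symmetric probability vector, and
$$\frac1{2|W|}\max_{k\in W}\hat\gamma_0(u-k)\le\hat f_0(u)\le2\max_{k\in W}\hat\gamma_0(u-k).\tag{4.6}$$
We have $\hat f_0\ge1/(4|W|)$ within distance $1$ of $W$, and $\hat f_0\ge\frac14$ on $[-1,1]$. Next put
$$
\begin{aligned}
p_l(x;\omega)&=1-\Re\,e(K_lx)+M^{-3}\,\Re\sum_v\alpha_{lv}\,\omega_v\,e(At_vx),\\
g_\omega(x)&=(1-M^{-1})f_0(x)+(MS)^{-1}\sum_{l=1}^S\gamma_l(x)\,p_l(x;\omega),\\
f_z(x)&=(1-M^{-1})f_0(x)+M^{-1}\gamma(x)\{1+z_{v_*}\Re\,e(At_*x)\}.
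\end{aligned}
$$
By uniformity modulo $M$, both $g_\omega$ and $f_z$ sum to $1$.

If $M$ does not divide $K_lx$, then $p_l(x;\omega)\ge8M^{-2}-2|V|M^{-3}>0$. At the other integers,
$$p_l(jM/K_l;\omega)=M^{-3}H_l(Aj;\omega),\tag{4.7}$$
and $Aj$ runs through all residues modulo $K_l$. With $z$ as in Lemma 4.1, it follows that $f=f_z$ and $g=g_z$ are nonnegative. They are symmetric, and so belong to $\mathcal H_m$. The triple is $(f,g,\theta)$, with $\theta=2\pi At_*/M$.

*Transforms.* We have
$$\hat g_\omega(u)=(1-M^{-1})\hat f_0(u)+B(u)+\sum_v\{\bar\omega_vB_v(u-At_v)+\omega_vB_v(u+At_v)\},\tag{4.8}$$
$$\hat f_z(u)=(1-M^{-1})\hat f_0(u)+\frac{\hat\gamma(u)}M+\frac{z_{v_*}}{2M}\{\hat\gamma(u-At_*)+\hat\gamma(u+At_*)\},\tag{4.9}$$
where
$$B(u)=\frac1{MS}\sum_{l=1}^S\{\hat\gamma_l(u)-\tfrac12\hat\gamma_l(u-K_l)-\tfrac12\hat\gamma_l(u+K_l)\},\qquad B_v=\frac1{2M^4S}\sum_{l=1}^S\alpha_{lv}\hat\gamma_l .$$
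At $u=At_*$, all terms not centered there contribute $O^*(4^{-b})$. Since $\sum_l\alpha_{lv_*}\ge1$,
$$z_{v_*}\phi(\theta)\ge m^{-C},\qquad z_{v_*}\psi(\theta)\ge m^{-C}.\tag{4.10}$$

### 4.5. Proof of Theorem 3.2(a)

Define $\tau$ now by $\tau^7=\Delta_2(f_1,g_1)+2^{-b}$. By (4.2), it suffices to bound the left-hand side in (a) by $O^*(\tau)$. We may assume that $\tau$ is smaller than a sufficiently large fixed power of $1/m$, since otherwise that bound is trivial. For all $s$ and $t$,
$$|\hat f_1(s+t)\hat g_1(s)\hat g_1(t)-\hat f(s+t)\hat g(s)\hat g(t)|\le\tau^7 .\tag{4.11}$$
We first determine $\hat g_1(u)$, for $|u|\le M/2$, up to one phase for each island $I_v$.

*Step 1: frequencies with $\hat f_0(u)\ge\tau$.* By (4.6), some $k\in W$ has $\hat\gamma_0(u-k)\ge\tau/2$, and so $|u-k|<b$. Put $u_j=2^{-j}u$.

If $2^{-j}k\in W$, monotonicity gives $\hat\gamma_0(u_j-2^{-j}k)\ge\tau/2$. Otherwise $j\ge1$ and $|2^{-j}k|\le\frac14$. Then $|u_j|\le\max(|u-k|,\frac12)$, whence $\hat\gamma_0(u_j)\ge\tau/2$. In either case $u_j$ is within $b$ of $W$, and $\hat f_0(u_j)\ge\tau/(4|W|)$.

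At $u_j$ the island terms in (4.8) and (4.9) are $O^*(4^{-b})$. So is $B(u_j)$, unless $u_j$ is within $\frac12$ of $W$. In that case $|B(u_j)|\le2/M$ and $\hat f_0(u_j)\ge1/(4|W|)$. As $\tau\ge2^{-b/7}$, we conclude that
$$\min\{\hat f(u_j),\hat g(u_j)\}\ge\tfrac12\hat f_0(u_j)\ge\frac{\tau}{8|W|},\qquad j\ge0.\tag{4.12}$$

We can now use a truncated form of Hall and Yao's product formula, their (2.5). Put $\rho_j=\hat g_1(u_j)/\hat g(u_j)$ and $\lambda_j=\hat f_1(u_j)/\hat f(u_j)$. Taking $(s,t)=(u_j,0)$ and $(u_{j+1},u_{j+1})$ in (4.11) gives
$$\lambda_j\rho_j=1+O^*(\tau^4),\qquad\lambda_j\rho_{j+1}^2=1+O^*(\tau^4).$$
Hence $\rho_j=\rho_{j+1}^2\{1+O^*(\tau^4)\}$, uniformly in $j$.

Choose $j$ with $\tau^{-2}\le2^j<2\tau^{-2}$. Both $g$ and $g_1$ have mean zero and variance at most $m^2$, so $\rho_j=1+O^*(4^{-j})$. Iterating,
$$\rho_0=\rho_j^{2^j}\{1+O^*(2^j\tau^4)\}=1+O^*(\tau^2).$$
Then $\lambda_0=1+O^*(\tau^2)$ as well. Thus
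$$|\hat f_1(u)-\hat f(u)|+|\hat g_1(u)-\hat g(u)|=O^*(\tau^2)\qquad\text{if }\hat f_0(u)\ge\tau.\tag{4.13}$$

*Step 2: islands.* Let $u,u'\in I_v$. Then $\hat f_0(u-u')\ge\frac14$, so (4.13) applies at $u-u'$, and $\hat f(u-u')\ge\frac18$ by (4.12). Taking $(s,t)=(u,-u')$ in (4.11), we obtain
$$|\hat g_1(u)\overline{\hat g_1(u')}-\hat g(u)\hat g(u')|\le\epsilon$$
for some positive $\epsilon=O^*(\tau^2)$ that does not depend on $u$ or $u'$.

Let $u'$ maximize $|\hat g|$ on $I_v$, and call the maximum $D$. If $D^2\le2\epsilon$, both transforms are $O(\epsilon^{1/2})$ on $I_v$. Otherwise
$$\hat g_1(u)=\frac{\hat g(u')}{\overline{\hat g_1(u')}}\,\hat g(u)+O(\epsilon/D),$$
and the ratio has modulus $1+O(\epsilon/D^2)$. In both cases $\hat g_1$ is, on $I_v$, within $O(\epsilon^{1/2})=O^*(\tau)$ of $\hat g$ times a constant of modulus $1$. By (4.8), we can choose $\omega$, with all $|\omega_v|=1$, so that $\hat g_1=\hat g_\omega+O^*(\tau)$ on every $I_v$. Conjugation gives the same on $-I_v$.

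*Step 3: other frequencies.* Suppose $u$ is in no island and $\hat f_0(u)<\tau$. Then $u$ is more than $1$ from $W$, and (4.8) gives $\hat g(u)=O^*(\tau)$. Taking $(s,t)=(u,-u)$ in (4.11) gives $\hat g_1(u)=O^*(\tau)$.

*Step 4: nonnegativity.* Off the islands, $\hat g_\omega-\hat g=O^*(4^{-b})$. Steps 1–3 therefore show that $\hat g_1=\hat g_\omega+O^*(\tau)$ everywhere. By Fourier inversion, $\|g_1-g_\omega\|_1=O^*(\tau)$.

The sum of $g_\omega$ over those points in the support of $\gamma_l$ that are congruent to $x$ modulo $M$ equals $p_l(x;\omega)/(M^2S)$. Since $g_1\ge0$, the negative part of $p_l(\cdot\,;\omega)$ is $O^*(\tau)$. By (4.7), so is that of every $H_l(\cdot\,;\omega)$. Lemma 4.1(ii) now gives $\max_v|\omega_v-z_v|=O^*(\tau)$, and hence $\|g_1-g\|_1=O^*(\tau)$.

Finally, (4.11) with $(s,t)=(At_*,0)$ gives
$$|\phi_1(\theta)-\phi(\theta)|\,|\psi(\theta)|\le\tau^7+\|g_1-g\|_1 .$$
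Together with (4.10), this proves (a) for all sufficiently large $a$. $\square$

### 4.6. Proof of Theorem 3.2(b)

*Step 1: the law of a group hardly depends on $z$.* Let $f_+$ and $g_+$ be obtained by replacing every $z_v$ by $1$. They can be computed without solving the formula, although $g_+$ may take negative values. We claim that
$$\|P^r_{f,g}-P^r_{f_+,g_+}\|_1=O^*(4^{-b}).\tag{4.14}$$

After expanding $\hat f_0$ and $B$, each of (4.8) and (4.9) is a sum of $O^*(1)$ terms. Each term is bounded by $1$ and has a center, either in $W$ or at some $\pm At_v$. It is bounded by $4^{-b}$ at distance $b$ or more from that center, modulo $M$. Terms centered in $W$ do not depend on $z$. A term centered at $\pm At_v$ depends on $z$ only through the factor $z_v$.

Expand $\hat f_z(u_1+\dots+u_r)\prod_s\hat g_z(u_s)$. Consider a product of terms, with centers $k_0,k_1,\dots,k_r$, whose modulus exceeds $4^{-b}$ somewhere. Then $k_1+\dots+k_r-k_0$ is within $(r+1)b$ of a multiple of $M$. That multiple is zero, because each center has modulus at most $(r+1)M/b$.

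The contribution of the island centers to this sum is thus a multiple of $A$ lying in $\mathcal E\cup\{0\}$. By the choice of $A$, it vanishes. It has at most $r$ terms unless $k_0=\pm At_*$. By Lemma 4.1(i) and (4.5), each $z_v$ occurs an even number of times in the product, which therefore does not depend on $z$.

The other products total $O^*(4^{-b})$, uniformly in $u_1,\dots,u_r$ and in the signs. Fourier inversion proves (4.14).

*Step 2: simulating the data.* Given the formula and $v_*$, compute the entries of $P^r_{f_+,g_+}$ to within $4^{-b}$, replace negative entries by zero, and renormalize. This takes time polynomial in $b$. By (4.14), we can then sample from $P^r_{f,g}$ with total variation error $O^*(4^{-b})$.

Add the uniform variables of Section 2.1, generated to $3b$ more binary places than the algorithm requests. Their truncation changes a rounded observation with probability $O(8^{-b})$. At most $2^b$ groups are requested, so the whole simulated sample is within $o(1)$, in total variation, of a sample from (2.1).

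*Step 3: solving the formula.* Suppose an algorithm performs one of the three tasks. By (a), task 3 accomplishes task 1 for large $m$. Task 1 gives $\psi(\theta)$ to within $(2m+1)m^{-a}$. If $a$ is large enough, (4.10) shows that any of the tasks reveals $z_{v_*}$.

On simulated data the answer is correct with probability at least $0.6$. For each $v_*\in V_0$, take the majority of $b$ independent runs. With probability tending to $1$, this recovers the satisfying assignment. By (4.2), the total time is $\exp\{O(b^{d-1})\}$.

Given a uniquely satisfiable formula with $N'$ clauses, take the least multiple $b$ of $3$ with $b^d\ge N'$, and put $m=b^{dh+6}$. We have found its solution in randomized time $2^{o(N')}$.

*Step 4: contradiction.* We use two published results.

- For each $\epsilon>0$, a formula on $N$ variables can be written, in time $2^{\epsilon N}N^{O(1)}$, as a disjunction of at most $2^{\epsilon N}$ formulas on the same variables, each with $O_\epsilon(N)$ clauses [Impagliazzo, Paturi and Zane (2001)].
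- If, for every $\epsilon>0$, satisfiability can be decided in randomized time $O(2^{\epsilon N})$ for formulas promised to have at most one solution, then the same holds without the promise [Calabro et al. (2008)].

Apply the first result to a formula with at most one solution. If it is satisfiable, one of the resulting formulas has exactly one solution. Run the procedure of Step 3 on each of them, stopping it at its time bound, and check every proposed assignment. This decides satisfiability in time $2^{\epsilon N+o(N)}$. Since $\epsilon$ is arbitrary, the second result contradicts (ETH). $\square$

### 4.7. Proofs of Corollaries 3.3 and 3.4

Taking $n$ to be a sufficiently large power of $m$ in Theorem 3.1 shows that every $\beta>1/h$ is attainable. If $\beta<1/h$, apply Theorem 3.2 with $\kappa<1/h-\beta$. Since $\Delta_2\le\Delta_r$, attainability with $k\ge15a$ would accomplish task 3. This proves Corollary 3.3.

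For Corollary 3.4, put $m(n)=\lceil(\log n)^{1/c}\rceil$. Then $\exp(-m^c)\le1/n$, and the upper bound follows from Proposition 2.1 and Theorem 3.2(a).

For every large $m$ one can compute an integer $n$ with $\exp\{(m-1)^c\}<n\le\exp(m^c)$, and then $m(n)=m$. An estimator running in time polynomial in $n$ takes time $\exp\{O(m^c)\}\le\exp(m^{1/h-\kappa})$. If $C>a/c$ and $\sup|G_n-G|\le(\log n)^{-C}$, its increments over the bins estimate every $g(x)$ to within $m^{-a}$. Theorem 3.2(b) excludes this. $\square$
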